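\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newcommand{\name}{\textsf{Split-Commit}}
\newcommand{\old}{\textsf{Info-Commit}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\name: Information-Theoretic Polynomial Commitment\\ with Optimal Privacy over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \name, a protocol in which a server, helped once by a trusted initializer, commits to a private polynomial $f$ with $d$ coefficients in $\F_q$ and later proves evaluations of $f$ to a user. Both parties may be computationally unbounded. The earlier protocol \old{} reveals $\Theta(m^2)$ symbols about $f$ in $m\le\sqrt d$ queries. We improve on it in three ways. First, with a verification key of the same length and the same running times, $O(\sqrt d)$ for the user and $O(d)$ for the server, $\sqrt d+1$ queries reveal nothing except the requested values. Second, for any fixed $0<\gamma<1$, a key of $O(d^{1-\gamma})$ symbols keeps $\Omega(d^{1-\gamma})$ queries perfectly private, and after preprocessing both parties run in time $d^{\gamma}$, up to factors polynomial in $\log d$ and $\log q$. Third, the privacy of the protocol is optimal over large fields. For $k\le d\le kt$, a key of $c(k+1)$ symbols and responses of $t+c$ symbols give soundness error $t/q^c$, and exactly $\min\{d-m,\,t(k-m)\}$ symbols of a uniform $f$ stay hidden after $m\le k$ distinct queries. As $q\to\infty$ with the other parameters fixed, no reusable protocol with these lengths and soundness error $q^{-c+o(1)}$ hides more, for any $m$, even if it is interactive.
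\end{abstract}

\section{Introduction}
Suppose that a server sells evaluations of a confidential model, given by a polynomial $f$ with $d$ coefficients in $\F_q$. A customer wants assurance that all answers come from one fixed polynomial, and wants to check each answer much faster than $f$ could be evaluated from its coefficients. The server wants the customer to learn only the values that were paid for. Neither side wishes to rely on a hardness assumption, but both accept the help of a trusted party at the start.

Sahraei, Avestimehr and Ali \cite{infocommit} formalized this problem and proposed \old. Their main theorem gives a user (verifier) that runs in time $O(\sqrt d)$, a server (prover) that runs in time $O(d)$, and a leakage of $O(m^2)$ field symbols after $m$ queries. The answers themselves account for only $m$ symbols, and after $\sqrt d$ queries \old{} discloses the whole polynomial. In this paper we determine how much of this loss is necessary over large fields, and we give a protocol that loses no more.

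\subsection{Our contributions}
\name{} works in the model of \cite{infocommit}. It has a security parameter $c$, which we treat as a constant in this section, and two size parameters $k,t$ with $k\le d\le kt$. The verifier's key has $c(k+1)$ symbols, and each query is answered by one message of $t+c$ symbols.
\begin{enumerate}
\item \textbf{Privacy.} After $m$ distinct queries, chosen adaptively by a malicious verifier, the remaining entropy of a uniform $f$ is exactly
\begin{equation}\label{eq:E}
E(m)=\big(\min\{d-m,\;t(k-m)\}\big)^+
\end{equation}
symbols, where $y^+=\max\{y,0\}$. While $t(k-m)\ge d-m$, the verifier's view can be simulated perfectly from the requested values, for every fixed $f$. At the key length and running times of \old, this covers $\sqrt d+1$ queries (Corollary~\ref{cor:same}).

\item \textbf{Verifiability.} An altered response is accepted with probability at most $t/q^c$. This holds over every finite field and at every evaluation point.

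\item \textbf{Efficiency.} The verifier runs in time $O(k+t)$ and the prover in time $O(kt)$. After preprocessing, both need only $t\polylog(d)\log^{1+o(1)}q$ bit operations. Both parties can therefore go below $\sqrt d$ while the key stays sublinear in $d$ (Corollary~\ref{cor:fast}).

\item \textbf{Optimality.} Fix $d,c,k,t$ and let $q\to\infty$. We prove that no reusable protocol with the same key length, the same response length and soundness error $q^{-c+o(1)}$ hides more than $E(m)+o(1)$ symbols (Theorem~\ref{thm:opt}). Here \emph{reusable} means that the number of queries is not limited in advance, as in \cite{infocommit}. The competing protocol may be nonlinear, interactive and stateful, and its verifier may use private coins and send arbitrarily long messages. Thus a single non-interactive protocol is optimal for all $m$ at once. We also prove non-asymptotic bounds, including a weaker one that holds whenever $q\ge 8d$ and the soundness error is at most $2^{-16}$ (Theorem~\ref{thm:finite}).
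\end{enumerate}

\subsection{Related work}
Under computational assumptions, polynomial commitments \cite{kzg} and protocols for verified evaluation of secret polynomials \cite{vespo} need only a constant number of group elements on the verifier's side. Without such assumptions, INTERPOL \cite{interpol} verifies evaluations in time $O(\sqrt d)$. The protocol of \cite{ivpe} lowers this to $O(d^{\gamma})$ for any $\gamma>0$, using $O(\log d)$ rounds, a table of size $O(d^{1+\gamma})$ and prover time $O(d^{1+\gamma})$. In both of these works the polynomial is public. The streaming zero-knowledge proofs of \cite{szk} do protect the data, but only against verifiers with bounded memory. To our knowledge, \old{} is the best earlier result with a sublinear verifier and unconditional security for both parties.

Our construction is assembled from known tools. The secret linear check is that of \cite{interpol}, and it also appears in annotated data streams \cite{annot}. Masking such a check gives the linear authentication tag used in \cite{rbo,rivest}. The special case $t=1$, $k=d$ of our protocol is simply this tag, and \cite{bgv} is a computational version of that case. Writing a polynomial as a sum of shifted, randomly overlapping pieces is a device for hiding quotient polynomials in zero-knowledge arguments \cite{habock,sefranek}. What we add is a combination of these tools, with evenly spaced pieces, whose leakage can be computed exactly and meets the converse at every $m$.

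The closest converse results bound the product of storage and communication up to a constant factor. Chakrabarti \emph{et al.} \cite{annot} prove such a bound for one non-interactive query to a vector. Naor and Rothblum \cite{nr} prove one for online memory checking, by an adversary that learns from honest executions until it can imitate them. We use this idea too. We also use the principle from authentication theory that each authenticated message consumes about $\log(1/\eps)$ bits of key when the forgery probability is $\eps$; see \cite{maurer}, and \cite{nss} for interactive authentication. These works do not address the privacy of the data. Our converse bounds the entropy that remains after each number of queries, with exact constants in the large-field limit. Reusability is essential for it, since for a single query interaction breaks the product bound \cite{cty}.

\subsection{Relation with \old{} \cite{infocommit}}
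Let $d=s^2$. \old{} stores the coefficients in an $s\times s$ matrix $\mathbf A$ and draws a uniform mask $\mathbf B$. Its verification key has $2cs$ symbols and its responses have $2s$ symbols. It requires $\gcd(s,q-1)=1$, forbids queries in a set of $r(s-1)$ points, and has soundness error at most $2r^{-c}+r^{-2c}$. Its leakage is shown to be at most $(m+c)^2$.

This quadratic loss belongs to the protocol and not only to its analysis. The responses to $m\le s$ distinct queries form the matrices $\mathbf V=(\mathbf A+\mathbf B)\mathbf X^{\mathrm T}$ and $\mathbf U=\mathbf Y\mathbf B$, where $\mathbf X,\mathbf Y$ are public $m\times s$ Vandermonde matrices of rank $m$. The verifier can compute $\mathbf Y\mathbf V-\mathbf U\mathbf X^{\mathrm T}=\mathbf Y\mathbf A\mathbf X^{\mathrm T}$, which consists of $m^2$ independent linear forms in the coefficients. We therefore keep the model of \cite{infocommit} and replace its way of masking.

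\textbf{Organization.} Section~\ref{sec:model} states the problem. Section~\ref{sec:overview} develops the protocol in steps, and Section~\ref{sec:formal} specifies it and states the results. Section~\ref{sec:analysis} analyzes the protocol, Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Statement}\label{sec:model}
\subsection{Preliminaries}
A \emph{symbol} is an element of $\F_q$, and $H_q$ is entropy in base $q$. We write $\cF_n$ for the space of polynomials in $\F_q[z]$ of degree less than $n$, with $\cF_0=\{0\}$. The following result is used only in Corollary~\ref{cor:fast}.

\textbf{Property 1} (Kedlaya and Umans \cite[Theorem 5.1]{ku}). Let $\F_q$ be given as a polynomial ring over its prime field modulo an irreducible polynomial. Fix $\nu>0$ and let $n$ be sufficiently large. Any $g\in\cF_n$ can be converted, in $n^{1+\nu}\log^{1+o(1)}q$ bit operations, into a data structure of at most that size. With random access to it, $g(x)$ can be computed for any $x\in\F_q$ in $\polylog(n)\log^{1+o(1)}q$ bit operations.

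\subsection{Polynomial commitment and verification}
The prover holds $f\in\cF_d$. Unless we say that $f$ is fixed, it is uniformly distributed. A protocol in the sense of \cite{infocommit} has four algorithms.
\begin{itemize}
\item \textbf{Commit.} The initializer receives $f$ and a secret $K_p$ from the prover, and a secret $K_v$ from the verifier. It gives a verification key VK to the verifier alone.
\item \textbf{Eval.} The prover maps a query $x\in\F_q$ to a response $val$.
\item \textbf{Verify.} The verifier accepts or rejects the response, using $K_v$ and VK.
\item \textbf{Recovery.} The verifier computes the value of $f$ at $x$ from an accepted response.
\end{itemize}

Our protocol has this form. Our converse applies to the following larger class.

\begin{definition}[Reusable protocol]\label{def:general}
After the commitment phase, the prover has a state $P$, which includes $f$ and all of the prover's coins. The verifier retains a \emph{key} $K$; above, $K=(K_v,\mathrm{VK})$. The joint law of $(P,K)$ is otherwise arbitrary. The verifier also has private coins $R$ that are independent of $(P,K)$.

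Any number of \emph{sessions} may follow. In session $j$ the verifier announces a query $x_j\in\F_q$. Then, $\ell$ times in a row, the verifier sends a possibly empty message and the prover returns one symbol. Finally, the verifier outputs a symbol or rejects. The honest prover's messages are functions of $P$ and all earlier messages. The honest verifier's messages and outputs are functions of $(K,R)$ and all earlier messages, including the queries so far. We write $T_j$ for the transcript of the first $j$ sessions. For a fixed number of sessions, all random variables take finitely many values.

We call $\ell$ the \emph{response length}. The protocol has \emph{key length} $\kappa$ if $K$ takes at most $q^\kappa$ values.
\end{definition}

\begin{definition}[Requirements]\label{def:req}~
\begin{itemize}
\item \textbf{Correctness.} If both parties are honest, session $j$ outputs $f(x_j)$ with probability $1$. We require this of every protocol.
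\item \textbf{Soundness.} The protocol has soundness error $\eps$ if the following holds for every $j$ and all queries $x_1,\dots,x_j$. A prover who is honest before session $j$, and arbitrary during it, makes that session output a symbol other than $f(x_j)$ with probability at most $\eps$.
\item \textbf{Equivocation.} With both parties honest, the equivocation after $m$ queries is
\[
\Delta_m=\min_{x_1,\dots,x_m}H_q(f\mid K,R,T_m).
\]
\item \textbf{Perfect privacy.} The protocol is perfectly private for $M$ queries if every verifier, honest or not, that queries at most $M$ distinct points has a simulator with the following property. For every fixed $f$, the simulator learns only the values of $f$ at the queried points, and it produces the verifier's view with exactly the correct distribution.
\end{itemize}
\end{definition}

This notion of soundness is deliberately weak, which strengthens the converse. \name{} also meets the stronger requirement of \cite{infocommit}: for every committed polynomial, every altered response is rejected with high probability.

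\section{An Overview of \name}\label{sec:overview}
\subsection{A basic algorithm}
Cut the coefficient list of $f$ into $t$ blocks of length $k$, so that
\begin{equation}\label{eq:split}
f(z)=\sum_{j=1}^t z^{e_j}F_j(z),\qquad F_j\in\cF_k,
\end{equation}
with $e_j=(j-1)k$. The verifier holds a secret $\alpha$ and the polynomial $\sum_j\alpha^jF_j$. The response to $x$ is $(F_1(x),\dots,F_t(x))$. The verifier checks it against the stored polynomial and recovers $f(x)$ from \eqref{eq:split}. This is essentially INTERPOL \cite{interpol}. Its key reveals about $k$ symbols of $f$, and each response reveals about $t$ more.

\subsection{Hiding the commitment}
Let the prover draw one more polynomial $G$ of degree less than $k$, uniformly at random. The verifier now receives $\Gamma=G+\sum_j\alpha^jF_j$, and each response also contains $G(x)$. For every choice of $\alpha$, the polynomial $\Gamma$ is independent of the pieces $F_j$. Moreover, $G(x)$ is determined by the key and the rest of the response. A malicious verifier thus gains nothing from the choice of $\alpha$, and no query has to be forbidden.

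\subsection{Hiding the responses}
Next we take $kt>d$, so that the blocks overlap, and we choose the representation \eqref{eq:split} uniformly among all representations of $f$. After $m\le k$ queries, each piece retains $k-m$ degrees of freedom. We want as many of these as possible to survive in $f$. It turns out that evenly spaced shifts achieve this for all $m$ simultaneously. We set
\begin{equation}\label{eq:shifts}
e_1=0,\qquad e_j=\Big\lfloor\frac{(j-1)(d-k)}{t-1}\Big\rfloor\quad(2\le j\le t),
\end{equation}
and define the linear map $\Phi:\cF_k^t\to\cF_d$ by $\Phi(F_1,\dots,F_t)=\sum_j z^{e_j}F_j$. Lemma~\ref{lem:windows} shows that $\Phi$ is onto when $k\le d\le kt$. To sample a uniform preimage of $f$, split the coefficient of each $z^i$ into uniform additive shares, one for every $j$ with $e_j\le i<e_j+k$.

\begin{example}
Let $d=4$, $k=3$, $t=2$ and $f=a_0+a_1z+a_2z^2+a_3z^3$. Then $f=F_1+zF_2$ with
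\[
F_1=a_0+r_1z+r_2z^2,\qquad F_2=(a_1-r_1)+(a_2-r_2)z+a_3z^2,
\]
where $r_1,r_2$ are uniform. After $0,1,2,3$ distinct queries, the entropy of $f$ is $4,3,2,0$. The third query is the first to reveal more than its answer.
\end{example}

\subsection{Considerations regarding the size of the field}
A forgery succeeds only if $\alpha$ is a root of a nonzero polynomial of degree at most $t$. To make this unlikely, we take $\alpha$ and the coefficients of $G$ from the extension field $\F_{q^c}$. The pieces and the queries stay over $\F_q$, and no arithmetic condition on $q$ is needed.

\section{Formal Description of \name}\label{sec:formal}
Algorithms~\ref{alg:commit}--\ref{alg:recover} specify the protocol.

\begin{algorithm}[H]
\caption{\textbf{Commit}}\label{alg:commit}
\begin{enumerate}
\item The prover draws $F=(F_1,\dots,F_t)$ uniformly from $\Phi^{-1}(f)$. Independently, it draws a uniform $G\in\F_{q^c}[z]$ of degree less than $k$. It sends $K_p=(F,G)$ to the initializer. The committed polynomial is, by definition, $\Phi(F)$.
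\item The verifier draws $K_v=\alpha$ uniformly from $\F_{q^c}$ and sends it to the initializer.
\item The initializer sends $\mathrm{VK}=\Gamma=G+\sum_{j=1}^t\alpha^jF_j$ to the verifier.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textbf{Eval}}\label{alg:eval}
On query $x\in\F_q$, return $val=(F_1(x),\dots,F_t(x),G(x))\in\F_q^t\times\F_{q^c}$.
\end{algorithm}

\begin{algorithm}[H]
\caption{\textbf{Verify}}\label{alg:verify}
Accept $(v_1,\dots,v_t,u)\in\F_q^t\times\F_{q^c}$ if and only if $\Gamma(x)=u+\sum_{j=1}^t\alpha^jv_j$.
\end{algorithm}

\begin{algorithm}[H]
\caption{\textbf{Recovery}}\label{alg:recover}
If the response is accepted, output $\sum_{j=1}^t x^{e_j}v_j$, where $0^0=1$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $q$ be a prime power and let $c,k,t$ be positive integers with $k\le d\le kt$. \name{} has key length $c(k+1)$ and response length $t+c$, and it has the following properties.
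\begin{itemize}
\item For every $x\in\F_q$, the honest response is accepted and yields $f(x)$.
\item For every $K_p$, a prover who alters at most $N$ responses has one of the altered responses accepted with probability at most $Nt/q^c$. This holds even if the prover is told every verdict and the queries depend on earlier outputs. In particular, the soundness error is $t/q^c$.
\item Let $f$ be uniform, and let the verifier choose $\alpha$ arbitrarily and the queries adaptively. Conditioned on any view with $m$ distinct queries, $f$ is uniform on an affine space of dimension $E(m)$, as defined in \eqref{eq:E}.
\item If $t(k-M)\ge d-M$, the protocol is perfectly private for $M$ queries.
\item A query costs the verifier $O(ck+c^2t)$ and the prover $O(k(t+c))$ operations in $\F_q$.
\end{itemize}
\end{theorem}

In the two corollaries, $c$ is a constant. The first is the direct improvement of \cite[Theorem 1]{infocommit}.

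\begin{corollary}\label{cor:same}
Let $d=s^2$ with $s\ge2$, and take $k=2s$ and $t=s$. Then \textup{VK} has $2cs$ symbols, a response has $s+c$ symbols, the verifier runs in time $O(\sqrt d)$ and the prover in time $O(d)$. The protocol is perfectly private for $s+1$ queries. In particular, for $m\le s+1$ distinct queries,
\[
H_q\big(f\mid K_v,\mathrm{VK},(x_1,val_1),\dots,(x_m,val_m)\big)=d-m.
\]
The soundness error $s/q^c$ is below the bound $2r^{-c}+r^{-2c}$ of \old{} for every $r\ge1$ with $r(s-1)\le q$.
\end{corollary}

For $m>s+1$ the leakage is at most $d\le m^2$, so the $O(m^2)$ guarantee of \cite{infocommit} is retained in that range.

\begin{corollary}\label{cor:fast}
Fix $\nu>0$ and $0<\gamma<1$, and take $k=\lceil d^{1-\gamma}\rceil$ and $t=\lceil2d^\gamma\rceil$. The protocol is perfectly private for $\lfloor k/2\rfloor$ queries. After a one-time preprocessing, a query costs each party $d^\gamma\polylog(d)\log^{1+o(1)}q$ bit operations on a random access machine, and the verifier stores $O(k^{1+\nu})\log^{1+o(1)}q$ bits. With $k=d$ and $t=1$, the same bounds hold with $\gamma=0$, and privacy is perfect for any number of queries.
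\end{corollary}

Appendix~\ref{app:dealer} shows that, at the price of one message of $d$ symbols, the initializer need not see $f$ at all.

\textbf{Optimality of \name.} The next theorem shows that over large fields the function $E(m)$ cannot be improved.

\begin{theorem}\label{thm:opt}
Fix integers $d,c\ge1$, $\kappa\ge2c$ and $\ell>c$. Put $k=\lfloor\kappa/c\rfloor-1$ and $t=\ell-c$. Consider families of reusable protocols, indexed by $q\to\infty$, with key length $\kappa$, response length $\ell$ and soundness error $q^{-c+o(1)}$. Every such family satisfies
\begin{equation}\label{eq:opt}
\limsup_{q\to\infty}\Delta_m\le\big(\min\{d-m,\;t(k-m)\}\big)^+\qquad\text{for every }m\ge0.
\end{equation}
If $kt\ge d$, then \name{} with parameters $c$, $\min\{k,d\}$ and $t$ is such a family, and it attains equality for every $m$. For $0\le M<d$, some such family is perfectly private for $M$ queries if and only if
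\begin{equation}\label{eq:region}
\big(\lfloor\kappa/c\rfloor-1-M\big)(\ell-c)\ge d-M .
\end{equation}
\end{theorem}

If $kt<d$, then \eqref{eq:opt} with $m=0$ says that the key alone leaks at least $d-kt-o(1)$ symbols. So the condition $kt\ge d$ excludes only parameters for which no commitment can be hiding. We derive \eqref{eq:opt} from part (a) of the following non-asymptotic statement.

\begin{theorem}\label{thm:finite}
Consider a reusable protocol with key length $\kappa$, response length $\ell$ and soundness error $\eps>0$. Let both parties be honest, and let the queries be independent and uniform in $\F_q$.
\begin{enumerate}
\item[(a)] Let $0<\delta<1$, $\beta=\delta/\eps$ and $D=\max\{1,q^\ell/\beta\}$. Let $k\ge0$ be an integer with $q^\kappa\le\delta\beta^{k+2}$. For $0\le m\le k$, the pair $(K,T_m)$ determines a list of at most $(m+1)D^{k-m}/\delta$ polynomials that contains $f$, except with probability at most $(2k+4)(2\delta+d/q)$.
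\item[(b)] Let $q\ge8d$, $\eps\le2^{-16}$ and $n=\lfloor11\kappa/\log_q(1/\eps)\rfloor$. After $m\le n$ sessions, the verifier can guess $f$ with probability at least $q^{-\ell(n-m)}/32$.
\end{enumerate}
\end{theorem}

Perfect privacy for $M$ queries limits the probability of guessing $f$ to $q^{M-d}$. Under the hypotheses of (b), it therefore forces $\ell\,(n-M)^+\ge d-M-2$, which is a constant-factor form of \eqref{eq:region}.

\section{The Analysis of \name{} (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}
The key consists of $k+1$ elements of $\F_{q^c}$. A response consists of $t$ elements of $\F_q$ and one of $\F_{q^c}$. This gives the two lengths.

\noindent\textbf{Correctness.} Evaluating the definition of $\Gamma$ at $x$ shows that the honest response is accepted. Evaluating $f=\Phi(F)$ at $x$ shows that the output is $f(x)$.

\noindent\textbf{Efficiency.} Fix a basis of $\F_{q^c}$ over $\F_q$. Since $x\in\F_q$, evaluating $G$ or $\Gamma$ at $x$ amounts to evaluating $c$ members of $\cF_k$. Hence the prover evaluates $t+c$ members of $\cF_k$, and the verifier evaluates $c$ of them. Horner's rule gives $\sum_j\alpha^jv_j$ in $O(c^2t)$ operations. The gaps $e_{j+1}-e_j$ take at most two values, each at most $k$, so recovery takes $O(t+\log k)$ operations.

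\noindent\textbf{Soundness.} A response $(v_1,\dots,v_t,u)$ to $x$ is accepted exactly when
\[
\big(u-G(x)\big)+\sum_{j=1}^t\big(v_j-F_j(x)\big)\alpha^j=0 .
\]
If the response is altered, the left side is a nonzero polynomial in $\alpha$ of degree at most $t$. So at most $t$ values of $\alpha$ accept it.

Now fix $K_p$ and all randomness other than $\alpha$. Consider an ideal execution in which the verifier accepts precisely the unaltered responses. This execution does not depend on $\alpha$. The real execution agrees with it until an altered response is accepted for the first time. If that happens, then $\alpha$ accepts one of the first $N$ altered responses of the ideal execution. There are at most $Nt$ such values of $\alpha$ among $q^c$.

For privacy we need the following lemma, which explains the choice \eqref{eq:shifts}.

\begin{lemma}\label{lem:windows}
For $0\le w\le k$, the space $\Phi(\cF_w^t)$ has dimension $\min\{d-k+w,\;tw\}$. In particular, $\Phi$ maps $\cF_k^t$ onto $\cF_d$.
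\end{lemma}
\begin{proof}
If $t=1$, then $k=d$ and the claim is clear. Let $t\ge2$. The space is spanned by the monomials whose exponents lie in $\bigcup_j[e_j,e_j+w)$. With $g_j=e_{j+1}-e_j$, its dimension is therefore
\[
w+\sum_{j=1}^{t-1}\min\{w,g_j\}.
\]
Each $g_j$ is the floor or the ceiling of $(d-k)/(t-1)$. Since $w$ is an integer, either $w\le g_j$ for all $j$ or $w\ge g_j$ for all $j$. The gaps add up to $d-k$, so in both cases the sum equals $\min\{(t-1)w,\,d-k\}$. For $w=k$ the dimension is $\min\{d,kt\}=d$.
\end{proof}

\noindent\textbf{Privacy.} Fix the verifier's coins. Then $\alpha$ is fixed, and each query is a function of $\Gamma$ and the earlier responses. Since $f$ is uniform and $\Phi$ is linear and onto, $F$ is uniform on $\cF_k^t$. Since $G$ is uniform and independent of $F$, so is $\Gamma$. The last entry of a response equals $\Gamma(x)-\sum_j\alpha^jF_j(x)$ and adds nothing to the view. Repeated queries add nothing either.

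A view is thus described by a value $\Gamma_0$ of $\Gamma$, distinct points $x_1,\dots,x_m$, and symbols $v_{ij}$ for $i\le m$ and $j\le t$. The queries are determined by what precedes them. Hence a possible view occurs exactly when
\begin{equation}\label{eq:view}
\Gamma=\Gamma_0\quad\text{and}\quad F_j(x_i)=v_{ij}\ \text{ for all }i,j .
\end{equation}
If $m>k$, these equations determine $F$ and hence $f$, in agreement with $E(m)=0$. Let $m\le k$ and $Z=\prod_{i}(z-x_i)$. Conditioned on \eqref{eq:view}, $F$ is uniform on a coset of $Z\cdot\cF_{k-m}^t$. So $f$ is uniform on a coset of $Z\cdot\Phi(\cF_{k-m}^t)$. Multiplication by $Z$ is injective, and Lemma~\ref{lem:windows} shows that this space has dimension $\min\{d-m,t(k-m)\}=E(m)$.

\noindent\textbf{Perfect privacy.} The simulator runs the verifier to obtain $\alpha$ and returns a uniform $\Gamma$. On a new query $x$, it obtains $f(x)$ and draws $v\in\F_q^t$ uniformly subject to $\sum_jx^{e_j}v_j=f(x)$. There are $q^{t-1}$ choices, because $e_1=0$. It returns $v$ together with $u=\Gamma(x)-\sum_j\alpha^jv_j$. On a repeated query it repeats its response.

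If $t=1$, then $F_1=f$ and the simulation is exact for any number of queries. Let $t\ge2$. Then $t(k-M)\ge d-M\ge k-M$ implies $M\le k$, and $E(m)=d-m$ for all $m\le M$. Fix the verifier's coins and a view \eqref{eq:view} with $m\le M$. For uniform $f$, this view has probability $q^{-ck-tm}$. Given the view, $f$ is uniform on an affine space of dimension $d-m$. This space lies in
\[
\mathcal A=\Big\{g\in\cF_d:\ g(x_i)=\sum\nolimits_jx_i^{e_j}v_{ij}\ \text{ for all }i\le m\Big\},
\]
which also has dimension $d-m$, so the two coincide. By Bayes' rule, the probability of the view for a fixed $f$ is $0$ if $f\notin\mathcal A$, and
\[
q^{-ck-tm}\cdot\frac{q^{-(d-m)}}{q^{-d}}=q^{-ck-(t-1)m}
\]
if $f\in\mathcal A$. The simulator produces the view with the same probabilities. This proves Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:same}]
We have $2s\le s^2\le2s^2$. For $M=s+1$ we get $t(k-M)=s^2-s\ge d-M$. Finally, $r(s-1)\le q$ gives $2r^{-c}\ge2(s-1)^c/q^c\ge s/q^c$.
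\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
For $M\le k/2$ we have $t(k-M)\ge tk/2\ge d$. For $k=d$ and $t=1$, the condition $t(k-M)\ge d-M$ holds for every $M$. Apply Property~1 to the $t+c$ polynomials of the prover and the $c$ polynomials of the verifier. The remaining work is $O(t+\log k)$ field operations, each of which costs $\log^{1+o(1)}q$ bit operations.
\end{proof}

\section{The Converse (Proofs of Theorems~\ref{thm:opt} and~\ref{thm:finite})}\label{sec:converse}
Suppose that the verifier is still uncertain about $f$, and that the soundness error is about $q^{-c}$. Then the verifier must accept responses that belong to other polynomials. Nobody who lacks the key may be able to produce these. So the next response must be about $q^c$ times more predictable with the key than without it. This has two consequences: the response uses up $c$ symbols of the key, and it carries at most $\ell-c$ new symbols. A further $c$ symbols of the key must be unknown to the prover from the start. The uncertainty can therefore last for only $\lfloor\kappa/c\rfloor-1$ sessions. We now make this precise.

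\subsection{Notation}
Run $N$ honest sessions with queries $X_1,\dots,X_N$ that are uniform, mutually independent, and independent of $(P,K,R)$. Put $V=(K,R,X_1,\dots,X_N)$, so that $(P,V)$ determines the execution. Let $f_p$ be the polynomial contained in the prover state $p$. Let $\cK$ be the support of $K$. For $\omega\in\cK$, let $\mu_\omega$ be the law of $P$ given $K=\omega$. Define
\[
\rho=\sum_{\omega\in\cK}\mu_\omega ,
\]
a measure on prover states with total mass $|\cK|\le q^\kappa$.

For a transcript $h$, let $S(h)$ be the set of states in which the honest prover answers the verifier's messages in $h$ with exactly the symbols recorded in $h$. Write $S_j=S(T_j)$, so that $S_0$ contains all states and $S_0\supseteq S_1\supseteq\cdots$. Given $V$, a transcript $h$ that is consistent with $V$ occurs if and only if $P\in S(h)$. Consequently,
\begin{equation}\label{eq:posterior}
\text{the law of $P$ given $(V,T_j)$ is }\ \mu_K(\,\cdot\mid S_j).
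\end{equation}
This law depends only on $(K,T_j)$. Define the positive random variables
\[
\pi_j=\mu_K\big(\{p:f_p=f\}\mid S_j\big),\qquad
A_j=\frac{\mu_K(S_j)}{\mu_K(S_{j-1})},\qquad
B_j=\frac{\rho(S_j)}{\rho(S_{j-1})}.
\]
Here $\pi_j$ is the posterior probability of the true polynomial. The variables $A_j$ and $B_j$ are the probabilities assigned to the prover's symbols in session $j$ by a predictor with the key and by one without it.

\subsection{Three forgeries}
\begin{lemma}\label{lem:forge}
Let $0<\delta<1$, $\beta=\delta/\eps$ and $\eta=2\delta+d/q$. For $1\le j\le N$,
\begin{align}
\Pr\big(\pi_{j-1}\le\delta,\ A_j\le\beta q^{-\ell}\big)&\le\eta,\label{eq:f1}\\
\Pr\big(\pi_{j-1}\le\delta,\ A_j\le\beta B_j\big)&\le\eta,\label{eq:f2}\\
\Pr\big(\pi_0\le\delta,\ \rho(P)\le\beta\mu_K(P)\big)&\le\eta.\label{eq:f3}
\end{align}
\end{lemma}
\begin{proof}
Given $(P,V)$, draw a second state $P'$ from $\mu_K(\cdot\mid S_{j-1})$. By \eqref{eq:posterior}, $(P',V)$ has the same law as $(P,V)$. The two executions agree in their first $j-1$ sessions. Primes denote quantities of the execution $(P',V)$, and $\tau'$ is the transcript of its $j$th session.

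Consider any cheating strategy for session $j$ that uses only $(P,T_{j-1})$, the messages it receives and its own coins. For a session transcript $\tau$, let $Q(\tau)$ be the probability that the strategy returns the prover's symbols in $\tau$ when it is fed the verifier's messages in $\tau$. We claim that
\begin{equation}\label{eq:claim}
\Pr\big(\min\{\pi_{j-1},\pi'_{j-1}\}\le\delta,\ A'_j\le\beta Q(\tau')\big)\le\eta .
\end{equation}
We split this event into three parts.

\emph{Part 1: $f'=f$.} Then $\pi'_{j-1}=\pi_{j-1}\le\delta$. Since $\Pr(f'=f\mid P,V)=\pi_{j-1}$, this part has probability at most $\delta$.

\emph{Part 2: $f'\ne f$ and $f'(X_j)=f(X_j)$.} The law of $P'$ given $(P,V)$ depends only on $(K,T_{j-1})$, which is a function of $(P,K,R,X_1,\dots,X_{j-1})$. Hence $X_j$ is independent of $(P,P')$. Distinct members of $\cF_d$ agree at fewer than $d$ points, so this part has probability at most $d/q$.

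\emph{Part 3: $f'(X_j)\ne f(X_j)$.} Condition on $(P,V)$. Let $\tau$ be a possible value of $\tau'$, and let $A(\tau)$ be its conditional probability, so that $A'_j=A(\tau')$. Let $y(\tau)$ be the verifier's output after $T_{j-1}$ and $\tau$. The execution $(P',V)$ is honest and has positive probability, so correctness gives $y(\tau')=f'(X_j)$. In particular, the verifier does not reject $\tau$. Against this same verifier, the cheating strategy produces $\tau$ with probability $Q(\tau)$. The conditional probability of Part~3 is therefore at most
\[
\sum_{\substack{\tau:\ y(\tau)\ne f(X_j)\\ A(\tau)\le\beta Q(\tau)}}A(\tau)
\;\le\;\beta\sum_{\tau:\ y(\tau)\ne f(X_j)}Q(\tau)
\;\le\;\beta\Pr(\text{the strategy causes a wrong output}\mid P,V),
\]
where the sums run over the possible values of $\tau'$. Averaging over $(P,V)$ and using soundness gives at most $\beta\eps=\delta$. This proves \eqref{eq:claim}.

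We now apply \eqref{eq:claim} to three strategies. The first sends uniform symbols, so $Q(\tau')=q^{-\ell}$. This gives \eqref{eq:f1} for the primed execution, which has the same law as the original one.

The second draws a state from $\rho$, restricted to $S_{j-1}$ and normalized, and continues honestly with that state. Then $Q(\tau')=B'_j$, and \eqref{eq:f2} follows in the same way.

The third acts in session $j=1$. It guesses a key $\omega$ with probability $\mu_\omega(P)/\rho(P)$, draws a state from $\mu_\omega$, and behaves honestly with that state. Keeping only the term $\omega=K$ gives
\[
Q(\tau')\ge\frac{\mu_K(P)}{\rho(P)}\,\mu_K\big(S(\tau')\big)=\frac{\mu_K(P)}{\rho(P)}\,A'_1 .
\]
Thus $\rho(P)\le\beta\mu_K(P)$ implies $A'_1\le\beta Q(\tau')$, and \eqref{eq:f3} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}(a)}
Take $N=k+1$ and define
\[
W=\frac{\rho(P)}{\mu_K(P)}\cdot\frac{\mu_K(S_N)}{\rho(S_N)} .
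\]
By \eqref{eq:posterior}, $\mathbb E[W\mid V,T_N]\le\sum_{p\in S_N}\rho(p)/\rho(S_N)=1$. Hence $\Pr(W\ge1/\delta)\le\delta$. Call the execution \emph{good} if $W<1/\delta$ and none of the $2N+1$ events in Lemma~\ref{lem:forge} occurs. The execution is good except with probability at most $(2k+3)\eta+\delta\le(2k+4)\eta$.

We first show that in a good execution $\pi_j>\delta$ for some $j\le k$. Suppose not. Since the events in \eqref{eq:f2} do not occur, $A_j>\beta B_j$ for all $1\le j\le k+1$. Therefore
\[
\frac{\rho(P)}{\mu_K(P)}=W\,\frac{\rho(S_N)}{\mu_K(S_N)}=W\,|\cK|\prod_{j=1}^{k+1}\frac{B_j}{A_j}<\frac{q^\kappa}{\delta\beta^{k+1}}\le\beta .
\]
Together with $\pi_0\le\delta$, this is the event in \eqref{eq:f3}, a contradiction.

Let $J\le k$ be the first index with $\pi_J>\delta$, and put $\theta=\delta D^{-(k-m)}$. If $J\le m$, then $\pi_J>\theta$. Suppose that $J>m$. For $m<j\le J$ we have $\pi_{j-1}\le\delta$, and the event in \eqref{eq:f1} does not occur. So $A_j>\beta q^{-\ell}\ge1/D$. Since $S_J\subseteq S_m$,
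\[
\pi_m\ge\frac{\mu_K(\{p\in S_J:f_p=f\})}{\mu_K(S_m)}=\pi_J\prod_{j=m+1}^JA_j>\theta .
\]
In both cases $f$ belongs to the list
\[
\mathcal L=\bigcup_{j=0}^m\big\{g\in\cF_d:\ \mu_K(\{p:f_p=g\}\mid S_j)>\theta\big\}.
\]
This list is a function of $(K,T_m)$ and has at most $(m+1)/\theta$ members. This proves part (a). Part (b) is proved in Appendix~\ref{app:small}.

\subsection{Proof of Theorem~\ref{thm:opt}}
Apply Theorem~\ref{thm:finite}(a) with $\delta=1/\ln q$. Then $\beta=q^{c+o(1)}$ and $D=q^{t+o(1)}$. Since $c(k+2)=c(\lfloor\kappa/c\rfloor+1)\ge\kappa+1$, the condition $q^\kappa\le\delta\beta^{k+2}$ holds for large $q$. The probability that $f\notin\mathcal L$ tends to $0$. Conditioning on the indicator of this event gives, for $m\le k$,
\[
H_q(f\mid K,R,T_m)\le\log_q2+\log_q\frac{(m+1)D^{k-m}}{\delta}+d\Pr(f\notin\mathcal L)=t(k-m)+o(1).
\]
The transcript contains the random queries, so the left side is an average over query sequences and is at least $\Delta_m$. For $m>k$ we get $\Delta_m\le\Delta_k=o(1)$. Also $\Delta_m\le(d-m)^+$ for large $q$, because the answers to $\min\{m,d\}$ distinct queries are independent uniform symbols determined by $f$. This proves \eqref{eq:opt}.

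Suppose that $kt\ge d$ and let $k'=\min\{k,d\}$. Then $k'\le d\le k't$ and $c(k'+1)\le\kappa$, and $t/q^c=q^{-c+o(1)}$. Replacing $k$ by $k'$ does not change the right side of \eqref{eq:opt}. So Theorem~\ref{thm:main} shows that $\Delta_m$ equals this right side as soon as $q\ge m$.

Finally, let $M<d$. Perfect privacy for $M$ queries gives $\Delta_M\ge d-M>0$, and then \eqref{eq:opt} gives \eqref{eq:region}. Conversely, \eqref{eq:region} implies $kt\ge d$ and $t(k'-M)\ge d-M$, so Theorem~\ref{thm:main} gives perfect privacy for $M$ queries. This completes the proof.

The argument uses only $k+1=\lfloor\kappa/c\rfloor$ sessions. Hence the bound for $m\le k$ also applies to protocols that stop after that many queries.

\section{Conclusions}\label{sec:conclusion}
At the cost of \old, the leakage of $m\le\sqrt d$ verified evaluations can be lowered from $\Theta(m^2)$ symbols to the $m$ requested values. With a longer but still sublinear key and with preprocessing, both parties can also run faster than $\sqrt d$. For fixed parameters and $q\to\infty$, the same non-interactive protocol attains the exact tradeoff among key length, response length, soundness exponent and equivocation for reusable protocols with a hiding commitment. We have not determined the exact tradeoff for a fixed field, or for interactive protocols that support fewer than $\lfloor\kappa/c\rfloor$ queries.

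\appendices

\section{Fields of Moderate Size (Proof of Theorem~\ref{thm:finite}(b))}\label{app:small}
We use the notation of Section~\ref{sec:converse} with $N=n+1$ and $\delta=1/16$. The hypotheses give $\eta\le1/4$, $\ln\beta\ge8$ and $\ln\beta\ge\frac34\ln(1/\eps)$. Hence
\begin{equation}\label{eq:N}
N>\frac{11\kappa\ln q}{\ln(1/\eps)}\ge\frac{8\kappa\ln q}{\ln\beta}.
\end{equation}
Let $L_j=\ln(A_j/B_j)$. Since $\mu_K\le\rho$, we always have
\[
\sum_{j=1}^NL_j=\ln\frac{|\cK|\,\mu_K(S_N)}{\rho(S_N)}\le\kappa\ln q .
\]
Given $(V,T_{j-1})$, the possible transcripts of session $j$ correspond to disjoint subsets $S_j$ of $S_{j-1}$, and each occurs with probability $A_j$. Therefore $\mathbb E[B_j/A_j]\le1$. Moreover,
\[
L_j\ge(\ln\beta)\,\mathbf 1\{A_j>\beta B_j\}-B_j/A_j .
\]
By \eqref{eq:f2}, it follows that $\mathbb E[L_j]\ge\big(\Pr(\pi_{j-1}\le\delta)-\eta\big)\ln\beta-1$. Summing over $j$ and using \eqref{eq:N}, we obtain
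\[
\frac1N\sum_{j=1}^N\Pr(\pi_{j-1}\le\delta)\le\eta+\frac1{\ln\beta}+\frac{\kappa\ln q}{N\ln\beta}\le\frac12 .
\]
So there is a fixed $i\le n$ with $\Pr(\pi_i>1/16)\ge1/2$.

A verifier who knows $T_i$ can choose uniformly among the fewer than $16$ polynomials whose posterior probability exceeds $1/16$. This guess is correct with probability at least $1/32$. If $i\le m$, we are done. Otherwise, the verifier plays sessions $m+1,\dots,i$ alone and draws the prover's symbols uniformly. Given $(P,V)$, this reproduces $T_i$ with probability $q^{-\ell(i-m)}\ge q^{-\ell(n-m)}$, and the claim follows.

\section{An Initializer That Does Not See the Polynomial}\label{app:dealer}
As in \cite{rivest}, the initializer can act before $f$ is known. It draws $F^*\in\cF_k^t$, $G$ and $\alpha$ uniformly and independently. It gives $(F^*,G)$ to the prover, and it gives $\alpha$ and $\Gamma^*=G+\sum_j\alpha^jF^*_j$ to the verifier. Fix a public linear right inverse $\sigma$ of $\Phi$. To commit, the prover sends $h=f-\Phi(F^*)$ to the verifier and sets $F=F^*+\sigma(h)$. The verifier sets $\Gamma=\Gamma^*+\sum_j\alpha^j\sigma(h)_j$ and discards $h$. Then $\Phi(F)=f$ and $\Gamma=G+\sum_j\alpha^jF_j$, as in Algorithm~\ref{alg:commit}.

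For every fixed $f$, the map $F^*\mapsto(h,F)$ is a bijection onto $\cF_d\times\Phi^{-1}(f)$, with inverse $(h,F)\mapsto F-\sigma(h)$. So $F$ is uniform on $\Phi^{-1}(f)$, and $h$ is uniform and independent of $(F,G,\alpha)$. Since $\Gamma^*$ is a function of $(\alpha,\Gamma,h)$, the verifier gains only independent randomness, and privacy is unchanged. A dishonest prover chooses $h$ independently of $\alpha$ and is committed to $\Phi(F^*)+h$, so soundness is unchanged as well.

\end{document}
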